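# Stochastic Frank-Wolfe with Unbiased Variance Reduction: Lower Bounds and Sharper Convex Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

The unified analysis of Stochastic Frank-Wolfe by Nazykov et al. (2024) gives weaker guarantees for unbiased gradient estimators (SVRG, SAGA, SEGA, DIANA) than for their biased counterparts. We study how much of this loss is real for a convex objective on a set of diameter $D$. Let the objective be an average of $n$ functions whose curvature lies everywhere between $-\ell$ and $L$, where $0\le\ell\le L$. We prove that in high dimension every Frank-Wolfe method that passes the SVRG estimator to its linear oracle needs
$$\Omega\big((\sqrt n\,L+n^{2/3}L^{2/3}\ell^{1/3})D^2/\varepsilon\big)$$
stochastic gradients to reach accuracy $\varepsilon$. This holds for all step sizes, batches and snapshot times, even with away steps or full correction. A new analysis of L-SVRG Frank-Wolfe attains the bound up to an additive $\widetilde{\mathcal O}(n)$. Hence the known factor $n^{2/3}$ cannot be improved in general, while for convex summands the true factor is $\sqrt n$. We also obtain matching bounds for SAGA and for DIANA with a worst-case compressor, provided that the effective batch size is at least $C\log n$ and the run is long enough. Finally, in large dimension $d$, the factor $d^{3/2}$ in the rate of SEGA Frank-Wolfe is necessary for every deterministic non-increasing schedule of at least $d^{3/2}$ steps. A non-monotone schedule reduces it to $d\log d$.

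## 1 INTRODUCTION

We study the constrained finite-sum problem
$$\min_{x\in\mathcal X\subset\mathbb R^d} f(x):=\frac1n\sum_{i=1}^n f_i(x),\tag{1}$$
where the set $\mathcal X$ is accessed through a linear minimization oracle (LMO). When full gradients are expensive, the usual approach is the Stochastic Frank-Wolfe (FW) iteration
$$s^k\in\arg\min_{s\in\mathcal X}\langle g^k,s\rangle,\qquad x^{k+1}=(1-\eta_k)x^k+\eta_ks^k,\tag{2}$$
in which $g^k$ estimates $\nabla f(x^k)$. Variance-reduced estimators were brought into (2) by Hazan and Luo (2016) and Reddi et al. (2016). Nazykov et al. (2024) analyzed many finite-sum, coordinate and distributed estimators under one assumption, and Nandhan et al. (2026) carried their rates over to boosted Frank-Wolfe.

The same pattern appears three times in the convex results of Nazykov et al. (2024):

- The unbiased L-SVRG FW and SAGA FW are guaranteed to need about $n^{2/3}/\varepsilon$ gradients, against $\sqrt n/\varepsilon$ for the biased SARAH FW (Beznosikov et al., 2024).
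- The unbiased coordinate method SEGA FW has the bound $d^{3/2}/\varepsilon$, which is worse than computing full gradients. This led those authors to design the biased method JAGUAR, with the bound $d/\varepsilon$.
- The unbiased DIANA FW has a worse communication bound than the biased MARINA FW.

Each comparison is between two upper bounds. This leaves two questions:

> *1. Are the unbiased estimators really slower inside Frank-Wolfe, whatever the tuning?*
>
> *2. Does the answer change when the summands are convex, as in logistic regression?*

### 1.1 Our contribution

• **A lower bound for all Frank-Wolfe methods based on SVRG.** We construct a convex quadratic problem on a polytope in which the LMO overfits every small batch (Theorem 2.3). The bound holds for each individual run, even if all parameters are chosen with full knowledge of the problem. With non-convex summands it gives $\Omega(n^{2/3}/\varepsilon)$ gradients. For small $\varepsilon$, this separates SVRG from SARAH by a factor $n^{1/6}$.

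• **A matching unified upper bound.** For the same algorithms, we improve the known rates when the summands are globally smooth and convex or nearly convex (Theorem 2.4). With convex summands, L-SVRG FW and SAGA FW reach the $\sqrt n/\varepsilon$ guarantee of SARAH FW, and DIANA FW reaches the communication guarantee of MARINA FW.

• **Exact rates for special cases.** For long enough runs, we find the worst-case error of L-SVRG FW up to constants for all refresh probabilities and all batch sizes up to $n/6$. We do the same for SAGA FW, DIANA FW and Q-L-SVRG FW when their effective batch size is at least $C\log n$.

• **The factor $d^{3/2}$ of SEGA FW.** It is necessary for all deterministic non-increasing step sizes once $d$ is large and $K\ge d^{3/2}$ (Theorem 3.4). Monotonicity cannot be dropped from this statement (Proposition 3.5).

Related work is discussed next to the results it concerns, and in Appendix A.

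### 1.2 Technical preliminaries

**Notations.** The norm is Euclidean, $f^*=\min_{\mathcal X}f$, and $\Delta_0=f(x^0)-f^*$. The Bregman divergence of $\varphi$ is $V_\varphi(x,y)=\varphi(x)-\varphi(y)-\langle\nabla\varphi(y),x-y\rangle$. The LMO returns an extreme point, with arbitrary tie-breaking. The letters $c,C$ denote positive absolute constants, which we do not optimize.

**Assumption 1.1.** *The function $f$ is convex. The set $\mathcal X$ is convex and compact, with diameter at most $D$.*

**Assumption 1.2.** *There are $L>0$ and $\ell\in[0,L]$ such that, for all $i$ and all $x,y\in\mathbb R^d$,*
$$-\tfrac\ell2\|x-y\|^2\le V_{f_i}(x,y)\le\tfrac L2\|x-y\|^2 .$$

This two-sided condition follows Allen-Zhu and Yuan (2016). The case $\ell=0$ means convex summands. The case $\ell=L$ allows all $L$-smooth summands; Nazykov et al. (2024) likewise assume no convexity of the $f_i$.

An *instance* is a problem (1) in any dimension, together with a starting point, that satisfies both assumptions and $\Delta_0\le LD^2$. It is *quadratic* if all $f_i$ are quadratic and $\mathcal X$ is a polytope. Our bounds are expressed through
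$$\Lambda(b):=\frac1b+\sqrt{\frac{\ell}{Lb}} .$$

## 2 MAIN THEOREMS

### 2.1 Unified assumptions

The upper bound applies to estimators that keep a memory $h^k=(h_1^k,\dots,h_n^k)$ of the gradients $G(x)=(\nabla f_1(x),\dots,\nabla f_n(x))$. Write $\|h\|_n^2=\frac1n\sum_i\|h_i\|^2$. Let $\mathbb E_k$ be the expectation given the history that determines $x^k$ and $h^k$.

**Assumption 2.1.** *We have $h^0=G(x^0)$, and there are $b>0$ and $p\in(0,1]$ such that*
$$\begin{aligned}
\mathbb E_k\|g^k-\nabla f(x^k)\|^2&\le\tfrac1b\|G(x^k)-h^k\|_n^2,\\
\mathbb E_kh^{k+1}&=(1-p)h^k+p\,G(x^k),\\
\mathbb E_k\|h^{k+1}-\mathbb E_kh^{k+1}\|_n^2&\le p(1-p)\|G(x^k)-h^k\|_n^2 .
\end{aligned}$$

Here $b$ is an effective batch size and $p$ is the rate at which the memory is refreshed.

The main lower bound fixes the form of the estimator and leaves everything else free. Let $\mathcal H_k=\operatorname{conv}\{x^0,s^0,\dots,s^{k-1}\}$.

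**Definition 2.2.** *At iteration $k$, a* snapshot method *may compute full gradients at points of $\mathcal H_k$, called snapshots. It then chooses a point $x^k\in\mathcal H_k$, any snapshot $w^k$ taken so far, a set $S_k\subset[n]$ and weights $\alpha_i^k\ge0$. It obtains $s^k$ by calling the LMO on*
$$g^k=\nabla f(w^k)+\sum_{i\in S_k}\alpha_i^k\big(\nabla f_i(x^k)-\nabla f_i(w^k)\big).\tag{3}$$
*After $K$ iterations it outputs a point $x^K\in\mathcal H_K$. All choices may depend on the whole instance.*

This class contains the SVRG-based Frank-Wolfe methods of Hazan and Luo (2016), Reddi et al. (2016) and Nazykov et al. (2024). It also allows importance sampling, exact line search, and away, pairwise or fully corrective steps.

### 2.2 Lower and upper bounds

**Theorem 2.3 (lower bound).** *Let $B\le n/6$ and $T$ be positive integers. There is a quadratic instance with the following property. Suppose that a run of a snapshot method takes $N$ snapshots and has $K_B$ iterations with $|S_k|>B$. If $N+\Lambda(B)K_B<T$, then*
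$$f(x^K)-f^*\ge\frac{\Lambda(B)\,LD^2}{4608\,T}.$$

The number of iterations with small batches does not appear in this bound. The polytope is the convex hull of a sequence of faces, and a good solution must use many of them. Until a snapshot sees the newest of certain special faces, that face contains, for every small batch, a vertex that looks better than all unexplored vertices. So the LMO does not move on.

The proof (Appendix B.2) uses the sparsity argument of Jaggi (2013) and Lan (2013). It also orders the coordinates as in chain constructions (Nemirovski and Yudin, 1983; Carmon et al., 2020). Vertices that fit a given sample recall the overfitting examples of Feldman (2016).

**Theorem 2.4 (upper bound).** *Let Assumptions 1.1, 1.2 and 2.1 hold. Run (2) with*
$$\eta_k=\frac{2}{8/p+\max\{0,\,k-\lceil K/2\rceil\}}.$$
*Then*
$$\mathbb E[f(x^K)-f^*]\le(\Delta_0+LD^2)\,e^{-pK/8}+\frac{8LD^2}{K}\Big(1+\frac{252\,\Lambda(b)}{p}\Big).$$

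For $K>4/p$ these are the step sizes of Nazykov et al. (2024), whose bound has $1/(p\sqrt b)$ in place of $\Lambda(b)/p$. For convex summands our term is $1/(pb)$.

Bounding the variance by a Bregman divergence is standard (Johnson and Zhang, 2013; Hazan and Luo, 2016). The additional observation is that, along (2), the divergence from an old iterate grows at a speed controlled by the duality gap at that iterate. The descent inequality has an unused negative term that pays for this growth. The proof is in Appendix B.3.

## 3 SPECIAL METHODS

A *step-size rule* chooses $\eta_k\in[0,1]$ as any function of the instance and of the history up to and including $s^k$. For a given estimator, let $\mathcal E_K$ be the worst-case value of $\mathbb E[f(x^K)-f^*]$ over all instances, under the best step-size rule. For the methods of Sections 3.1 and 3.3, in the parameter ranges given there, we prove
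$$\mathcal E_K=\Theta\bigg(\frac{D^2}{K}\Big[L+\frac{L}{pb}+\frac{\sqrt{L\ell}}{p\sqrt b}\Big]\bigg)\qquad\text{for all }K\ge p^{-2}.\tag{4}$$

### 3.1 Stochastic methods

**L-SVRG FW.** The loopless SVRG estimator (Kovalev et al., 2020) is (3) with a uniform batch of size $b$ and weights $1/b$. It starts from $w^0=x^0$. With probability $p$ it sets $w^{k+1}=x^k$, and otherwise it keeps $w^k$. Assumption 2.1 holds with $h^k=G(w^k)$.

**Corollary 3.1.** *For $b\le n/6$ and every $p\in(0,1]$, L-SVRG FW satisfies (4).*

The case $b=1$ is the client-sampling method PP-L-SVRG FW of Nazykov et al. (2024). The next result shows that varying the batch size or the snapshot times does not improve the leading term of the complexity.

**Corollary 3.2.** *Let $n\ge216$ and $b_\star=\max\{\sqrt n,\ n^{2/3}(\ell/L)^{1/3}\}$.*

1. *For every $M\ge n$ there is a quadratic instance on which every run of a snapshot method with gradient cost $nN+\sum_k|S_k|\le M$ has error at least $b_\star LD^2/(46080M)$.*
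2. *For $\varepsilon\le LD^2$, L-SVRG FW with $b=\lceil b_\star\rceil$ and $p=b/n$ reaches expected error $\varepsilon$ on every instance with an expected number of stochastic gradients*
$$\mathcal O\Big(n\log\frac{2LD^2}{\varepsilon}+\frac{b_\star LD^2}{\varepsilon}\Big).$$

SARAH FW needs only $\widetilde{\mathcal O}(n+\sqrt nLD^2/\varepsilon)$ gradients even for $\ell=L$ (Beznosikov et al., 2024, Corollary 4.2). This gives the announced separation.

**SAGA FW.** The SAGA estimator (Defazio et al., 2014) starts from $\phi_i^0=x^0$ and uses
$$g^k=\frac1n\sum_{i=1}^n\nabla f_i(\phi_i^k)+\frac1b\sum_{i\in S_k}\big(\nabla f_i(x^k)-\nabla f_i(\phi_i^k)\big).\tag{5}$$
It then sets $\phi_i^{k+1}=x^k$ for $i\in S_k$ and keeps the other points. Put $p=b/n$. We allow two samplings: $S_k$ is a uniform subset of size $b$, or it contains each index independently with probability $p$. In the second case $b$ need not be an integer. Both satisfy Assumption 2.1 with $h_i^k=\nabla f_i(\phi_i^k)$, so part 2 of Corollary 3.2 also holds for SAGA FW.

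**Theorem 3.3.** *For $n\ge2$ and $C\log n\le b\le n$, SAGA FW with either sampling satisfies (4).*

SAGA is not a snapshot method, so its lower bound needs a separate argument (Appendix B.4).

### 3.2 Coordinate methods

**SEGA FW.** Here $n=1$. The SEGA estimator (Hanzely et al., 2018) starts from $h^0=\nabla f(x^0)$, draws a uniform coordinate $i_k$, and sets
$$g^k=h^k+d\big(\nabla_{i_k}f(x^k)-h_{i_k}^k\big)e_{i_k},\qquad h^{k+1}=h^k+\big(\nabla_{i_k}f(x^k)-h_{i_k}^k\big)e_{i_k}.$$
For $\Delta_0\le LD^2$ and deterministic non-increasing steps, Nazykov et al. (2024, Section 3.2) obtain the error $\mathcal O(d^{3/2}LD^2/K)$ for SEGA FW and $\mathcal O(dLD^2/K)$ for JAGUAR.

**Theorem 3.4.** *Let $d\ge3600$ and $K\ge d^{3/2}$. For every deterministic schedule $1\ge\eta_0\ge\dots\ge\eta_{K-1}\ge0$ there is a quadratic instance in $\mathbb R^d$ on which SEGA FW has*
$$\mathbb E[f(x^K)-f^*]\ge c\,\frac{d^{3/2}LD^2}{K}.$$

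Thus, among such schedules, JAGUAR is faster in the worst case by a factor of order at least $\sqrt d$. Most of this loss disappears if the method pauses while its memory is refreshed.

**Proposition 3.5.** *Let $d\ge4$ and $r=1+\lceil d\ln(4d)\rceil$. Take $\eta_{jr}=2/(j+2)$ for $j\ge0$, and $\eta_k=0$ for all other $k$. On every instance in $\mathbb R^d$, SEGA FW then has $\mathbb E[f(x^K)-f^*]\le10\,rLD^2/K$.*

Both statements are proved in Appendix B.5.

### 3.3 Distributed methods with compression

Now worker $i$ holds $f_i$ and applies a compressor $\mathcal Q_i$ with $\mathbb E\mathcal Q_i(v)=v$ and $\mathbb E\|\mathcal Q_i(v)-v\|^2\le\omega\|v\|^2$. Compressions are independent across workers and iterations. The worst case in $\mathcal E_K$ is also taken over these compressors. Put
$$p=\frac1{1+\omega},\qquad b=\frac n{1+\omega}.$$

**DIANA FW** uses the estimator of Mishchenko et al. (2019), with $h_i^0=\nabla f_i(x^0)$:
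$$m_i^k=\mathcal Q_i(\nabla f_i(x^k)-h_i^k),\qquad g^k=\frac1n\sum_i(h_i^k+m_i^k),\qquad h_i^{k+1}=h_i^k+p\,m_i^k .$$

**Q-L-SVRG FW** (Nazykov et al., 2024) updates $w^k$ as L-SVRG does, here with the above $p$, and uses
$$g^k=\nabla f(w^k)+\frac1n\sum_i\mathcal Q_i\big(\nabla f_i(x^k)-\nabla f_i(w^k)\big).$$

Both satisfy Assumption 2.1, because $\omega/n\le1/b$ and $p^2\omega=p(1-p)$.

**Corollary 3.6.** *If $n\ge2$ and $1+\omega\le n/(C\log n)$, both methods satisfy (4). For convex $f_i$ and $K\ge(1+\omega)^2$ this reads*
$$\mathcal E_K=\Theta\Big(\Big(1+\frac{\omega^2}{n}\Big)\frac{LD^2}{K}\Big).$$

For example, take convex $f_i$, $d\ge\sqrt n$, and random sparsification with $\omega\asymp\sqrt n$. By Theorem 2.4, each worker sends $\widetilde{\mathcal O}(d)+\mathcal O(dn^{-1/2}LD^2/\varepsilon)$ coordinates. This is the guarantee known for MARINA FW. The earlier bound for DIANA FW, at its best $\omega$, has $n^{-1/3}$ in place of $n^{-1/2}$.

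# Supplementary Material

## A COMPARISON AND SCOPE

The table gives the factor that multiplies $LD^2/K$, with $\nu=\sqrt{\ell/L}$. The first three rows assume $K\ge p^{-2}$.

| Method | Upper bound of Nazykov et al. | Exact order | Conditions for the lower bound |
|---|---|---|---|
| L-SVRG FW | $1+\frac1{p\sqrt b}$ | $1+\frac1{pb}+\frac{\nu}{p\sqrt b}$ | $b\le n/6$ |
| SAGA FW | $1+\frac n{b^{3/2}}$ | $1+\frac n{b^2}+\frac{\nu n}{b^{3/2}}$ | $b\ge C\log n$ |
| DIANA FW, Q-L-SVRG FW | $1+\frac{\omega^{3/2}}{\sqrt n}$ | $1+\frac{\omega^2}n+\frac{\nu\omega^{3/2}}{\sqrt n}$ | $1+\omega\le\frac n{C\log n}$, worst compressor |
| SEGA FW | $d^{3/2}$ | $d^{3/2}$ | deterministic non-increasing steps, $d\ge3600$, $K\ge d^{3/2}$ |

The earlier upper bounds need smoothness only on $\mathcal X$ and use the root mean square of the smoothness constants. Theorem 2.4 needs the global, uniform Assumption 1.2. Our hard instances satisfy both sets of assumptions. For SAGA and SEGA we use the standard indexing, with a fresh sample at $x^k$. This is the version analyzed in the proofs of Nazykov et al. (2024), although their displayed updates shift one index.

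Earlier lower bounds measure different things. Jaggi (2013) and Lan (2013) show that $\Omega(LD^2/\varepsilon)$ LMO calls are needed. Halbey et al. (2026) and Grimmer and Liu (2026) treat exact gradients on strongly convex sets. The bound $\Omega(n+\sqrt{nLD^2/\varepsilon})$ of Woodworth and Srebro (2016) covers all randomized finite-sum algorithms and is much smaller than ours for small $\varepsilon$. The expression $n^{2/3}(L^2\ell)^{1/3}$ also occurs in an upper bound of Allen-Zhu (2017) for non-convex proximal methods.

Our lower bounds concern the stated estimators. They do not cover sliding (Lan and Zhou, 2016) or boosting, which call the LMO on other vectors. We do not settle SAGA FW with batches below $C\log n$, the lower bound for a prescribed compressor such as random sparsification, the biased estimators, or non-convex $f$.

## B PROOFS

### B.1 Technical facts

**Lemma B.1.** *Under Assumption 1.2,*
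$$\|G(x)-G(y)\|_n^2\le8LV_f(x,y)+6L\ell\|x-y\|^2 .$$

**Proof.** The function $\psi=f_i+\frac\ell2\|\cdot\|^2$ is convex and $2L$-smooth. Hence $\|\nabla\psi(x)-\nabla\psi(y)\|^2\le4LV_\psi(x,y)$ (Nesterov, 2004, Theorem 2.1.5). It follows that
$$\|\nabla f_i(x)-\nabla f_i(y)\|^2\le8LV_\psi(x,y)+2\ell^2\|x-y\|^2\le8LV_{f_i}(x,y)+6L\ell\|x-y\|^2 .$$
Average over $i$. ∎

We also use the Chernoff bound. For $y\in[0,1]^n$, $t\in(0,1]$ and either sampling of Section 3.1,
$$\mathbb P\bigg(\Big|\frac1b\sum_{i\in S}y_i-\frac1n\sum_{i=1}^ny_i\Big|>t\bigg)\le2e^{-bt^2/3}.\tag{6}$$
For subsets of fixed size this follows from Hoeffding (1963, Theorem 4): sampling without replacement does not increase the expectation of a convex function of the sum.

### B.2 The hard instance and the proof of Theorem 2.3

**One trap.** Fix an integer $1\le B\le n/6$ and put
$$\nu=\sqrt{\ell/L},\qquad\tau=\frac1{3\sqrt B},\qquad\chi=\nu\tau+\tau^2,\qquad\beta=\nu+\tau\Big(1-\frac{3B}n\Big),\qquad\mu=\beta^2-\nu^2 .$$
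Since $\nu+\tau/2\le\beta\le\nu+\tau$, we have $\mu<1$ and
$$\Lambda(B)/36\le\chi/4\le\mu\le2\chi\le\Lambda(B).\tag{7}$$

A *trap* is a block of variables $(a,z)\in\mathbb R\times\mathbb R^n$. We call $a$ its *mass*. Its vertices are
$$v_Z=\big(1,\ \mathbf 1_Z/\sqrt B\big),\qquad Z\subset[n],\ |Z|=B .$$
With $\bar z=\frac1n\sum_iz_i$, its component functions are
$$q_i(a,z)=\tfrac12r_i(a,z)^2-\tfrac12\nu^2a^2,\qquad r_i(a,z)=\beta a-z_i+\bar z .$$
We have $\|\nabla r_i\|^2\le\beta^2+1<3$, so the eigenvalues of $\nabla^2q_i$ lie in $[-\nu^2,3]$. The average is convex:
$$\frac1n\sum_iq_i(a,z)=\frac\mu2a^2+\frac1{2n}\sum_i(z_i-\bar z)^2.\tag{8}$$
For $x=(a,z)$ and a vertex $v$, write
$$\kappa_i(x,v)=\langle\nabla q_i(x),v\rangle=r_i(x)r_i(v)-\nu^2a .$$

**Lemma B.2.** *Let $x=(a,z)$ be a nonnegative combination of the vertices $v_Z$.*

1. *For every $S\subset[n]$ with $|S|\le B$ there is a vertex $v$ with $\kappa_i(x,v)\le0$ for all $i\in S$.*
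2. *For every vertex $v$ and every $i$, $|\kappa_i(x,v)|\le4\chi a$.*
3. *If $i\in Z$, then $\kappa_i(x,v_Z)\le\chi(5\sqrt Bz_i-a)$.*

**Proof.** Direct substitution gives $r_i(v_Z)=\nu-2\tau$ for $i\in Z$ and $r_i(v_Z)=\nu+\tau$ otherwise. In particular $r_i(x)\le(\nu+\tau)a$.

For part 1, choose $Z$ with $Z\cap S=\{i\in S:r_i(x)>0\}$. This is possible because $n-|S|\ge B$. If $i\in S\setminus Z$, then $r_i(x)r_i(v_Z)\le0$. If $i\in S\cap Z$, then
$$r_i(x)r_i(v_Z)\le\max\{0,(\nu+\tau)(\nu-2\tau)\}\,a\le\nu^2a .$$

For the other parts, note that $\kappa_i(v_{Z'},v_Z)$ equals
$$2\nu\tau+\tau^2,\qquad-\nu\tau-2\tau^2,\qquad-4\nu\tau+4\tau^2$$
when $i$ lies in none, one or both of $Z,Z'$, respectively. All three have absolute value at most $4\chi$, and $\kappa_i$ is linear in $x$. This proves part 2. The vertices $v_{Z'}$ with $i\in Z'$ have total weight $\sqrt Bz_i$ in $x$. So for $i\in Z$,
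$$\kappa_i(x,v_Z)\le-\chi(a-\sqrt Bz_i)+4\chi\sqrt Bz_i,$$
which is part 3. ∎

**The chain.** A *gate* is a block with one variable $a$ (its mass), one vertex $a=1$, and $q_i(a)=a^2/2$ for all $i$. A *chain* is a sequence of $m$ blocks, called *levels*, each of which is a trap or a gate. Let $\mu_j=\mu$ for a trap and $\mu_j=1$ for a gate, and put $R=\sum_j1/\mu_j$. We only use chains whose two halves are identical.

Write $x=(x_1,\dots,x_m)$ and let $a_j$ be the mass of $x_j$. Extend each vertex by zeros outside its level, and let $\mathcal X$ be the convex hull of all vertices. On $\mathcal X$ the masses are nonnegative and sum to one. With $q_i$ taken according to the type of each level, define
$$f_i(x)=\sum_{j=1}^m\big[q_i(x_j)+c_ja_j\big],\qquad c_j=\frac{j}{8mR}.$$
Let $x^0$ be a vertex of level 1.

The vertices are nonnegative vectors of norm at most $\sqrt2$, so $\operatorname{diam}\mathcal X\le2$. Also $0\le f^*\le f(x^0)<4$. Replacing $\mathcal X$ by $\frac D2\mathcal X$ and $f_i$ by $\frac{LD^2}{12}f_i(2x/D)$ therefore gives a quadratic instance. Runs of all our methods correspond under this change. We work with the unscaled chain and multiply errors by $LD^2/12$.

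The *frontier* $J_k$ is the highest level among $x^0,s^0,\dots,s^{k-1}$. Step $k$ *advances* if $J_{k+1}>J_k$.

**Lemma B.3.** *Use estimator (3) or (5) on a chain.*

1. *If step $k$ advances, then $J_{k+1}=J_k+1$, and $\langle g^k,v\rangle\ge c_{J_k+1}$ for every vertex $v$.*
2. *If $J_K\le m/2$, the error on the scaled instance is at least $LD^2/(32R)$.*

**Proof.** Both estimators are linear combinations of component gradients at points of $\mathcal H_k$, with coefficients that sum to one. These points vanish above level $J_k$. So $\langle g^k,v\rangle=c_j$ for every vertex $v$ of a level $j>J_k$. Since $c_j$ is strictly increasing, part 1 follows.

If $x$ is supported on the first half of the chain, then (8) and the Cauchy–Schwarz inequality give
$$f(x)\ge\frac12\sum_{j\le m/2}\mu_ja_j^2\ge\frac1R .$$
Putting mass $1/(\mu_jR)$ at the barycenter of each level $j$ gives $f^*\le\frac1{2R}+\frac1{8R}$. The unscaled error is thus at least $\frac3{8R}$. ∎

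For a chain of $2(K+1)$ gates, the lemma recovers the classical bound for both estimators:
$$f(x^K)-f^*\ge\frac{LD^2}{64(K+1)}.\tag{9}$$

**Proof of Theorem 2.3.** A *stage* is one trap followed by $\lfloor1/\mu\rfloor$ gates. Take a chain of $2T$ stages, so that $R\le4T/\mu$.

Consider a stage such that no snapshot is taken while the frontier lies in it. Let $j$ be the level of its trap. During this time every available snapshot vanishes on level $j$, so each vertex $v$ of that level satisfies
$$\langle g^k,v\rangle=c_j+\sum_{i\in S_k}\alpha_i^k\,\kappa_i(x_j^k,v).$$
If $|S_k|\le B$, Lemma B.2(1) gives a vertex with $\langle g^k,v\rangle\le c_j<c_{J_k+1}$. By Lemma B.3(1), the step does not advance. Leaving this stage therefore takes at least $1+\lfloor1/\mu\rfloor\ge1/\mu$ iterations with $|S_k|>B$.

At most $N$ stages receive a snapshot. Hence the number of stages that the frontier leaves is at most $N+\mu K_B$, which is less than $T$ by (7). So $J_K\le m/2$, and
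$$f(x^K)-f^*\ge\frac{\mu LD^2}{128\,T}\ge\frac{\Lambda(B)LD^2}{4608\,T}.\qquad∎$$

### B.3 Proof of Theorem 2.4

**Two inequalities for one step.** For $w\in\mathcal X$ define
$$P_w(x)=f(w)+\langle\nabla f(w),x-w\rangle,\qquad\delta(w)=f^*-\min_{\mathcal X}P_w .$$
Convexity and smoothness give $0\le\delta(w)\le LD^2/2$. Put
$$\zeta_k=\eta_kD\|g^k-\nabla f(x^k)\|+\tfrac12L\eta_k^2D^2 .$$
The choice of $s^k$ implies $P_{x^k}(s^k)\le f^*-\delta(x^k)+D\|g^k-\nabla f(x^k)\|$. By smoothness,
$$f(x^{k+1})\le(1-\eta_k)f(x^k)+\eta_k\big(f^*-\delta(x^k)\big)+\zeta_k.\tag{10}$$
For every $w\in\mathcal X$ we also have $P_w(x^{k+1})\ge(1-\eta_k)P_w(x^k)+\eta_k(f^*-\delta(w))$. Subtracting this from (10) gives
$$V_f(x^{k+1},w)\le(1-\eta_k)V_f(x^k,w)+\eta_k\big(\delta(w)-\delta(x^k)\big)+\zeta_k.\tag{11}$$

**Averaging over the past.** Define probability distributions $\pi_k$ on iteration indices as follows. The distribution $\pi_0$ is the unit mass at $0$, and $\pi_{k+1}$ is $(1-p)\pi_k$ plus mass $p$ at $k$. Let $\bar h^k=\sum_j\pi_k(j)G(x^j)$, and set
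$$\begin{aligned}
F_k&=\mathbb E[f(x^k)-f^*],&A_k&=\mathbb E\sum\nolimits_j\pi_k(j)\,\delta(x^j),\\
V_k&=\mathbb E\sum\nolimits_j\pi_k(j)\,V_f(x^k,x^j),&Y_k&=\mathbb E\sum\nolimits_j\pi_k(j)\,\|x^k-x^j\|^2,\\
H_k&=\mathbb E\|h^k-\bar h^k\|_n^2,&Q_k&=\mathbb E\|G(x^k)-\bar h^k\|_n^2 .
\end{aligned}$$
These nonnegative quantities satisfy
$$\begin{aligned}
F_{k+1}&\le(1-\eta_k)F_k-\eta_k\mathbb E\delta(x^k)+\mathbb E\zeta_k,\\
V_{k+1}&\le(1-p)V_k+\eta_kA_k+\mathbb E\zeta_k,\\
A_{k+1}&=(1-p)A_k+p\,\mathbb E\delta(x^k),\\
Y_{k+1}&\le(1-\tfrac p2)Y_k+\tfrac2p\eta_k^2D^2 .
\end{aligned}\tag{12}$$
The first line is (10). The second is (11) averaged over $w=x^j$ with weights $\pi_{k+1}(j)$; for $w=x^k$ the right side of (11) is just $\zeta_k$. The third holds by definition. The last follows from Young's inequality, which gives
$$Y_{k+1}\le(1-p)\big[(1+\tfrac p2)Y_k+(1+\tfrac2p)\eta_k^2D^2\big]+p\,\eta_k^2D^2 .$$

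**The memory.** Let $\sigma_k^2=\mathbb E\|G(x^k)-h^k\|_n^2$. Young's inequality, Jensen's inequality and Lemma B.1 give
$$\sigma_k^2\le\tfrac32H_k+3Q_k,\qquad Q_k\le8LV_k+6L\ell Y_k.\tag{13}$$
By Assumption 2.1, $\mathbb E_kh^{k+1}-\bar h^{k+1}=(1-p)(h^k-\bar h^k)$. Therefore
$$H_{k+1}\le(1-p)^2H_k+p(1-p)\sigma_k^2\le(1-\tfrac p2)H_k+3pQ_k.\tag{14}$$
Also $\mathbb E\|g^k-\nabla f(x^k)\|\le\sigma_k/\sqrt b$. So for any $\alpha>0$,
$$\tfrac32\mathbb E\zeta_k\le\alpha p\,\sigma_k^2+\Big(\frac9{16\alpha pb}+\frac{3L}4\Big)\eta_k^2D^2.\tag{15}$$

**The Lyapunov function.** Take $\alpha=(448L+42\sqrt{L\ell b})^{-1}$ and
$$\Psi_k=F_k+\tfrac12V_k+\frac{\eta_k}pA_k+6\alpha H_k+504\alpha L\ell\,Y_k .$$
Combine (12)–(15) and use $\eta_{k+1}\le\eta_k$. The terms $\mathbb E\delta(x^k)$ cancel, and $Q_k$ enters with total coefficient $21\alpha p$. We obtain
$$\begin{aligned}
\Psi_{k+1}\le{}&(1-\eta_k)F_k+\Big(\frac{1-p}2+168\alpha Lp\Big)V_k+\Big(1-\frac p2\Big)\frac{\eta_k}pA_k\\
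&+\Big(1-\frac p4\Big)\big(6\alpha H_k+504\alpha L\ell\,Y_k\big)+\Big(\frac{3L}4+\frac9{16\alpha pb}+\frac{1008\alpha L\ell}p\Big)\eta_k^2D^2 .
\end{aligned}$$
We have $168\alpha L\le3/8$ and $\eta_k\le p/4$. Moreover,
$$\frac9{16\alpha b}+1008\alpha L\ell\le\frac{252L}b+48\sqrt{\frac{L\ell}b}\le252L\Lambda(b).$$
With $\Gamma=LD^2(1+252\Lambda(b)/p)$ this gives
$$\Psi_{k+1}\le(1-\eta_k)\Psi_k+\Gamma\eta_k^2,\qquad\Psi_0=\Delta_0+\tfrac14\delta(x^0)\le\Delta_0+LD^2 .$$

The first $k_0=\lceil K/2\rceil$ steps equal $p/4$, so $\Psi_{k_0}\le e^{-pK/8}\Psi_0+p\Gamma/4$. Induction with the inequality $(1-\frac2u)\frac4u+\frac4{u^2}\le\frac4{u+1}$ then gives
$$\Psi_{k_0+j}\le e^{-pK/8}\Psi_0+\frac{4\Gamma}{8/p+j}.$$
Take $j=\lfloor K/2\rfloor$ and use $F_K\le\Psi_K$. ∎

For $K\ge p^{-2}$ we have $e^{-pK/8}\le e^{-\sqrt K/8}=\mathcal O(1/K)$. This proves the upper bound in (4) for every method of Sections 3.1 and 3.3. In view of (9), for the lower bound it remains to find instances with expected error at least $c\,\Lambda(b)LD^2/(pK)$.

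### B.4 Stochastic methods

**Proof of Corollary 3.1.** Apply Theorem 2.3 with $B=b$ and $T=\lfloor2pK\rfloor+2\le4pK$. Here $K_B=0$ and $\mathbb E[N-1]\le pK$. By Markov's inequality, $N<T$ with probability at least $1/2$. ∎

**Proof of Corollary 3.2.** Both terms of $n\Lambda(b_\star)$ are at most $b_\star$, and one of them equals it. For $B=\lfloor b_\star\rfloor\le n/6$ this gives $b_\star\le n\Lambda(B)\le8B$. Since $N\le M/n$ and $K_B\le M/B$, we have $N+\Lambda(B)K_B\le9M/n$. Theorem 2.3 with $T=\lfloor9M/n\rfloor+1\le10M/n$ proves part 1.

For part 2, $\Lambda(b)/p\le2$. By Theorem 2.4, it suffices to run
$$\mathcal O\Big(\frac nb\log\frac{2LD^2}\varepsilon+\frac{LD^2}\varepsilon\Big)$$
iterations. After the initial full gradient, each costs at most $2b+pn=3b$ gradients in expectation. ∎

**Proof of Theorem 3.3.** If $b>n/60$, then $\Lambda(b)/p\le120$ and (9) suffices. So let $b\le n/60$, and set
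$$B=\lceil2b\rceil\le\frac n{20},\qquad t=10^{-6},\qquad W=\Big\lfloor\frac t{2p}\Big\rfloor,\qquad m=16\Big\lceil W+1+\frac{pK}t\Big\rceil .$$
Use a chain of $m$ traps, so that $R=m/\mu$. We show that, beyond level $m/4$, two advances rarely occur within $W$ steps of each other.

*Good steps.* Fix $k$. Its *window* consists of the steps $\max\{0,k-W\},\dots,k-1$. Define the following objects.

- $U$ is the union of the batches in the window.
- $\Pi$ is the product of the factors $1-\eta_{k'}$ over the steps $k'$ of the window.
- $(a,z)$ is the block of $x^k$ at level $J=J_k$.
- $I$ is the set of levels $j\le m/8$ from which no vertex was returned in the window. We have $|I|\ge m/8-W\ge m/16$.
- $\psi_i(x)=\sum_{j\in I}\kappa_i(x_j,v_j)$, where $v_j$ is a fixed vertex of level $j$.

By Lemma B.2(2), $|\psi_i(x)|\le4\chi\sum_{j\in I}a_j\le4\chi$ on $\mathcal X$. Consider five vectors in $[0,1]^n$: the all-ones vector, $\mathbf 1_U$, the vector $\sqrt Bz/a$ (zero if $a=0$), and the positive and negative parts of $(\psi_i(\phi_i^k)/(4\chi))_i$. All five are determined before $S_k$ is drawn.

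Call step $k$ *good* if the deviation in (6) is at most $t$ for each of these vectors, and if $S_k$ and all batches in the window have size at most $2b$. By (6), a step fails to be good with probability at most
$$10e^{-bt^2/3}+2(W+1)e^{-b/3}.$$
Since $W\le n$ and $b\ge C\log n$, this is at most $1/n\le p$ for large enough $C$. At a good step, $|U|\le2bW\le tn$ and $|S_k\cap U|\le2tb$.

*Claim. If step $k$ is good, $J_k\ge m/4$, and some step of its window advanced, then step $k$ does not advance.*

First suppose that $\Pi\ge24t$. Level $J$ was first reached inside the window, so $\phi_i^k$ vanishes on it for $i\notin U$. For $i\in U$, the point $\phi_i^k$ is an iterate from the window, so its mass on level $J$ is at most $a/\Pi$. Choose a vertex $v_Z$ of level $J$ with $Z\supset S_k$. The entries of $\sqrt Bz$ have average $aB/n\le a/20$. By (5) and Lemma B.2(2,3),
$$\begin{aligned}
\langle g^k,v_Z\rangle-c_J&\le\frac\chi b\sum_{i\in S_k}(5\sqrt Bz_i-a)+\frac{4\chi a}{\Pi}\Big(\frac{|U|}n+\frac{|S_k\cap U|}b\Big)\\
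&\le\chi a\Big(5\Big(\frac1{20}+t\Big)-(1-t)+\frac12\Big)\le0 .
\end{aligned}$$
By Lemma B.3(1), the step does not advance.

Now suppose that $\Pi<24t$. The levels in $I$ received no mass during the window, so their total mass in $x^k$ is at most $\Pi$. Hence
$$\begin{aligned}
\sum_{j\in I}\big(\langle g^k,v_j\rangle-c_j\big)&=\frac1b\sum_{i\in S_k}\psi_i(x^k)+\Big[\frac1n\sum_{i=1}^n\psi_i(\phi_i^k)-\frac1b\sum_{i\in S_k}\psi_i(\phi_i^k)\Big]\\
&\le8\chi\Pi+8\chi t\le200\chi t .
\end{aligned}$$
If the step advanced, each term on the left would be at least $c_{J+1}-c_j\ge\mu/(64m)$. The sum would then be at least $\mu/1024\ge\chi/4096>200\chi t$. This contradiction proves the claim.

*Counting advances.* By the claim, an advance from a level $J_k\ge m/4$ either occurs at a step that is not good, or comes more than $W$ steps after the previous advance. There are at most $K/(W+1)\le2pK/t$ advances of the second kind. With probability at least $1/2$, at most $2pK$ steps are not good. On this event,
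$$J_K\le\frac m4+\frac{4pK}t\le\frac m2,$$
and the error is at least $\mu LD^2/(32m)$. Finally, $\mu\ge\Lambda(b)/108$ because $B\le3b$, and $m=\mathcal O(pK)$ because $K\ge p^{-2}$. ∎

### B.5 Coordinate methods

**Proof of Theorem 3.4.** The idea is that one coordinate oscillates because its stored derivative is out of date. This makes the other stored derivatives inaccurate. SEGA multiplies their errors by $d$, and the LMO then selects costly vertices.

*The instance.* Write $x=(u,y,z)\in\mathbb R\times\mathbb R\times\mathbb R^{d-2}$. Put
$$\theta=\frac d{1000K},\qquad\gamma=\frac{\theta\sqrt d}2=\frac{d^{3/2}}{2000K},$$
and define
$$\mathcal X=[-1,1]\times\operatorname{conv}\big(\{(0,0)\}\cup\{(1,e_i-e_j):i\ne j\}\big),$$
$$f(x)=\frac12\Big(u-u^*+\frac1{\sqrt d}\sum_iz_i\Big)^2+\gamma y,\qquad x^0=(0,1,0),$$
where $u^*\in[-\frac14,\frac14]$ is chosen below. On $\mathcal X$ we have $\sum_iz_i=0$, so $f=\frac12(u-u^*)^2+\gamma y$ and $f^*=0$. The function is convex and $2$-smooth, $f(x^0)<1$, and the squared diameter is at most $12$. Rescaling gives a quadratic instance and multiplies errors by $LD^2/24$.

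Every vertex has $u=\pm1$, so $u^0,\dots,u^K$ lie in a finite set $\mathcal U$ that depends only on the schedule. The $u$-entry of $g^k$ always has the form $dv-(d-1)v'-u^*$ with $v,v'\in\mathcal U$, where $v=v'$ if $u$ is not drawn. Choose $u^*$ so that no such expression is zero. The path $(u^k)$ then depends only on the times at which coordinate $u$ is drawn. After a draw at time $t$ and before the next one, every step moves $u$ toward the endpoint $-\operatorname{sign}(u^t-u^*)$.

*Stale coordinates force costly vertices.* Say that step $k$ *pays* if $s^k$ has $y=1$. The $y$-entry of $g^k$ is always $\gamma$. So a step can avoid paying only if all $z$-entries of $g^k$ are within $\gamma$ of each other.

For a $z$-coordinate $i$, the stored derivative is $(\rho_i-u^*)/\sqrt d$. Here $\rho_i$ is the value of $u$ at the last draw of $i$, or $0$ if there was none. Call $i$ *stale* at time $k$ if $|u^k-\rho_i|>\theta$.

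Fix the past. Suppose that each of two distinct $z$-coordinates $i,i'$, if drawn, would allow the step not to pay. Take a third $z$-coordinate $j$. The draws of $i'$ and $i$ give, respectively,
$$|\rho_i-\rho_j|\le\gamma\sqrt d,\qquad|d(u^k-\rho_i)+\rho_i-\rho_j|\le\gamma\sqrt d .$$
Thus $|u^k-\rho_i|\le2\gamma/\sqrt d=\theta$, and $i$ is not stale. So all stale coordinates but at most one force a payment when drawn. If $n_k$ is the number of stale coordinates, then
$$\mathbb P(\text{step }k\text{ pays})\ge\frac{\mathbb En_k-1}d.\tag{16}$$

*Many coordinates are stale.* Let $\xi_k=1-\prod_{j<k}(1-\eta_j)$. Call step $k$ *active* if

- $k<3d$ and $\xi_k>\theta$, or
- $k\ge3d$ and $\eta_k\ge32\theta/d$.

We show that $\mathbb En_k\ge d/1800$ at every active step. We use the estimate $\frac{d-2}{d-1}(1-\frac1{d-1})^{3d}\ge\frac1{30}$.

Let $k<3d$. With probability at least $1/30$, coordinate $u$ has not been drawn, and then $|u^k|=\xi_k>\theta$. Given this event, each $z$-coordinate is undrawn, and hence stale, with probability at least $1/30$. So $\mathbb En_k\ge(d-2)/900\ge d/1800$.

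Let $k\ge3d$. Split the times $k-3d,\dots,k-1$ into three consecutive thirds. With probability $(1-1/d)^{3d-1}\ge1/30$, coordinate $u$ is drawn exactly once in this range, at a time $t$ in the middle third. Work on this event. From time $k-3d$ to time $t$, the path moves monotonically toward one endpoint. In the last third it moves monotonically toward $-\operatorname{sign}(u^t-u^*)$. Call a time $j$ *near* if $|u^j-u^k|\le\theta$. There are two cases.

- The target of the first or of the last third is at distance at least $1/2$ from $u^k$. In that third, each step from a near time moves $u$ by at least $\eta_k/4$, because the schedule is non-increasing and $\theta\le1/4$. That third has at most $1+8\theta/\eta_k\le1+d/4$ near times.
- Both targets are at distance less than $1/2$ from $u^k$. Then they coincide, and by symmetry we may take them to be $+1$. For $j$ in the first third, $u^j\le u^t<u^*\le1/4$, whereas $u^k>1/2$. That third has no near times.

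In both cases, at least $d/2$ times in the outer thirds are not near. Condition on all the times at which $u$ is drawn. This fixes the path, and the other draws are independent and uniform on the remaining $d-1$ coordinates. Each of these non-near times is the last draw before $k$ of some $z$-coordinate with probability at least $1/30$. Distinct such times give distinct stale coordinates. Hence
$$\mathbb En_k\ge\frac1{30}\cdot\frac d2\cdot\frac1{30}=\frac d{1800}.$$
By (16) and $d\ge3600$, every active step pays with probability at least $1/3600$.

*The weight of the paying steps.* Write $x^K=\lambda_{-1}x^0+\sum_k\lambda_ks^k$, where
$$\lambda_k=\eta_k\prod_{k<j<K}(1-\eta_j)\le\eta_k$$
and all the weights sum to one. If $\lambda_0\ge3/4$, then $|u^K|\ge1/2$ and $f(x^K)\ge1/32\ge\gamma$, which proves the theorem. So assume $\lambda_0<3/4$.

The inactive steps with $k\ge3d$ have total weight at most $32\theta K/d=0.032$. The inactive steps with $k<3d$ form an initial segment $0,\dots,k_1$. If $k_1=0$, its weight is $\lambda_0<3/4$. If $k_1\ge1$, then $\eta_{k_1}\le\eta_0=\xi_1\le\theta$, and its weight is at most $\xi_{k_1+1}\le2\theta<3/4$.

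So $x^0$ and the active steps together have weight at least $1/5$. Since $y^0=1$,
$$\mathbb Ef(x^K)\ge\gamma\,\mathbb Ey^K\ge\frac{\gamma}{18000}.\qquad∎$$

**Proof of Proposition 3.5.** Let $\sigma_k^2=\mathbb E\|h^k-\nabla f(x^k)\|^2$. The definition of SEGA and Minkowski's inequality give
$$\mathbb E\|g^k-\nabla f(x^k)\|\le\sqrt d\,\sigma_k,\qquad\sigma_{k+1}\le\sqrt{1-1/d}\;\sigma_k+L\eta_kD .$$
By the choice of $r$,
$$\sigma_{(j+1)r}\le\frac{\sigma_{jr}+L\eta_{jr}D}{2\sqrt d}.$$
We have $\sigma_0=0$, $d\ge4$ and $\eta_{jr}\le\frac32\eta_{(j+1)r}$. Induction therefore gives $\sqrt d\,\sigma_{jr}\le2L\eta_{jr}D$. Now (10) yields
$$F_{(j+1)r}\le(1-\eta_{jr})F_{jr}+\tfrac52L\eta_{jr}^2D^2 .$$
Since $\eta_0=1$, a second induction gives $F_{jr}\le10LD^2/(j+2)$ for $j\ge1$. Finally, $x^K=x^{jr}$ for $j=\lceil K/r\rceil$. ∎

### B.6 Distributed methods

**Proof of Corollary 3.6.** The upper bound was proved in Appendix B.3. For the lower bound, let $\mathcal Q_i(v)=v/p$ with probability $p$ and $\mathcal Q_i(v)=0$ otherwise. This compressor is unbiased with parameter $1/p-1=\omega$.

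With this compressor, DIANA is exactly (5) with independent sampling and $b=np$, so Theorem 3.3 applies. The link between compression and sampling is known; see Condat and Richtárik (2022).

Q-L-SVRG FW becomes a snapshot method in which $S_k$ is the set of transmitting workers and $\alpha_i^k=1/b$. In particular (9) holds, and it suffices when $b>n/60$. Otherwise take $B=\lceil2b\rceil$. By (6), $\mathbb EK_B\le2Ke^{-b/3}\le pK$. Since $\Lambda(B)\le2$,
$$\mathbb E[N-1+\Lambda(B)K_B]\le3pK .$$
By Markov's inequality, the condition of Theorem 2.3 holds with probability at least $1/2$ for $T=\lfloor6pK\rfloor+2\le8pK$. Since $\Lambda(B)\ge\Lambda(b)/3$, the expected error is at least $c\,\Lambda(b)LD^2/(pK)$. ∎
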